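# Tight Deterministic Gradient Complexity of Saddle-Point Problems with a Hölder Mixed Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convex–strongly concave saddle-point problems with nonlinear coupling can require polynomially more gradient evaluations than problems with bilinear coupling. We determine how much of this gap remains when the mixed block of the Hessian is Hölder continuous. For unconstrained problems of unrestricted dimension, with a common smoothness bound for the two players, we find the complexity of deterministic gradient methods up to an absolute constant factor. It equals the bilinear complexity plus a term that stays bounded as the required error tends to zero. For a Lipschitz mixed Hessian this term is at most proportional to the fifth root of the Lipschitz constant, and the exponent is sharp. Without strong convexity, the extra term has order $\varepsilon^{-7/10}$ instead of $\varepsilon^{-1}$. For problems with smooth composites we also obtain the bilinear estimates for all four gradient oracles at once, up to an additive term bounded independently of the accuracy.

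**Keywords:** saddle-point problem, accelerated method, sliding, mixed Hessian, lower complexity bound.

## 1. Introduction

Nesterov's accelerated method halves the distance to the minimizer of an $L$-smooth, $\mu$-strongly convex function with $O(\sqrt{L/\mu})$ gradients, and this order is optimal [2]. The hard examples are quadratic, so bounds on higher derivatives do not improve it.

The situation is different for the saddle-point problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ \{S(x,y):=r(x)+F(x,y)-h(y)\}.\tag{1}$$

Alkousa, Gasnikov, Dvinskikh, Kovalev and Stonyakin [1] studied when a nonlinear coupling $F$ is as cheap as a bilinear one. They showed that, up to logarithms, this is so for the number of evaluations of $\nabla r$. The total number of gradients was reduced in [6–8], and optimal methods for bilinear coupling were found, among others, in [4, 5]. Recently Podlipnova et al. [9] settled the class defined by Lipschitz constants of the gradients alone. In that class every halving of the distance to the solution costs an extra "mixed" term, which is absent in the bilinear case.

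The hard examples for the mixed term cannot be quadratic, so here higher smoothness may help a gradient method. We show that it does, and we determine by how much. Only the mixed block $\nabla^2_{xy}F$ has to be Hölder continuous, and our method never evaluates it.

Several ideas are borrowed.

- H. Zhang et al. [10] showed that linear extrapolation predicts anchored proximal iterates with root-mean-square error of order $k^{-3/2}$, up to a logarithm. They used this for tensor methods; see also the lower bound in [11]. Lemma 3 uses a version of this effect.
- The nonlinear link of a hard chain, which hides two distant variables as long as both vanish, is an idea of [9]. We construct such a link with bounded third derivatives and use it at geometrically decreasing scales.
- We also use sliding [5, 12], operator extrapolation [13], recursive regularization [14], and the accelerated proximal scheme of [15]. As in [6–8], the acceleration is applied to one player.

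Section 2 states the problem and Section 3 the results. Section 4 derives the results from six lemmas, which are proved in the Appendices.

## 2. Problem statement

Norms $\|\cdot\|$ are Euclidean or operator norms. The symbols $C$, $O$, $\Omega$, $\Theta$ involve only absolute constants.

In (1), $r$ is $\mu_x$-strongly convex with an $L_x$-Lipschitz gradient, and $h$ is $\mu_y$-strongly convex with an $L_y$-Lipschitz gradient. The function $F\in C^1$ is convex in $x$ and concave in $y$. For $z=(x,y)$ and $z'=(x',y')$ it satisfies

$$\begin{aligned}\|\nabla_xF(z)-\nabla_xF(z')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_yF(z)-\nabla_yF(z')\|&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.\end{aligned}$$

We add the condition that the mixed Hessian exists and, for some $\nu\in(0,1]$,

$$\|\nabla^2_{xy}F(z)-\nabla^2_{xy}F(z')\|\le H\|z-z'\|^\nu.\tag{2}$$

The value $H=0$ means that $x$ and $y$ interact bilinearly. The value $H=\infty$ is allowed and means that the condition is dropped.

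Exchanging the players if necessary, assume $0<\mu_x\le\mu_y$. Put

$$\mu=\sqrt{\mu_x\mu_y},\qquad |z|^2=\|x\|^2+(\mu_y/\mu_x)\|y\|^2.$$

Let $z^*$ be the saddle point. A method is given the constants, a point $z_0$, a bound $D\ge|z_0-z^*|$ with $D>0$, and an integer $J\ge1$. It must find $z$ with

$$|z-z^*|\le2^{-J}D.\tag{3}$$

When counting calls of the full gradient $\nabla S$, we use a common bound

$$L\ge\max\{L_x+L_{xx},\,L_y+L_{yy}\}.$$

The two sums can always be made equal by a substitution $(x,y)\mapsto(tx,y/t)$, as in [7]. This preserves $\mu$, $L_{xy}$ and both condition numbers. The constants $H$ and $D$ then refer to the new variables.

The *complexity* of a class is the least $M$ such that some deterministic method solves every problem in it, in every dimension, with at most $M$ calls of $\nabla S$. Query points are arbitrary.

## 3. Main results

We first recall the known estimates.

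1) For smooth composites, [1] gives $\tilde O(\sqrt{L_x/\mu_x})$ calls of $\nabla r$ and $\tilde O(P)$ calls of $\nabla_xF$. Here $P^2=L_{xx}/\mu_x+L_{xy}^2/\mu^2$, and $\tilde O$ hides logarithms. The counts for $\nabla h$ and $\nabla_yF$ are $\tilde O(P\sqrt{L_y/\mu_y})$ and $\tilde O(P\sqrt{1+L_{yy}/\mu_y})$.

2) For bilinear interaction, the optimal cost per halving is of order $\sqrt{L/\mu_x}+L_{xy}/\mu$ [3–5].

3) Without condition (2), Theorem 2.2 of [9] reduces $|z-z^*|$ by the factor $2^{J}$ with $O(J\sqrt{L_x/\mu_x})$ calls of $\nabla r$, $O(J\sqrt{L_y/\mu_y})$ calls of $\nabla h$, and $O(J\Gamma)$ calls of $\nabla F$, where

$$\Gamma=1+\sqrt{\frac{L_{xx}}{\mu_x}}+\sqrt{\frac{L_{yy}}{\mu_y}}+\frac{L_{xy}}\mu+\frac{\sqrt{L_{xy}}\,(L_{xx}L_{yy})^{1/4}}{\mu}.$$

For the single oracle $\nabla S$, the optimal cost per halving is of order $\sqrt{L/\mu_x}+L_{xy}/\mu+\sqrt{LL_{xy}}/\mu$ [9, Theorem 2.4].

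Our main result covers the whole range between 2) and 3). Define

$$n_j=\min\left\{\frac{L_{xy}}\mu,\ \left(\frac{H(2^{-j}D)^\nu}{\mu}\right)^{\frac2{2+3\nu}}\right\}.$$

**Theorem 1.** *Let $L\ge\max\{2\mu_x,\mu_y\}$, $L_{xy}\ge0$, $H\in[0,\infty]$ and $\nu\in(0,1]$. For the problems of Section 2 with these constants, the deterministic complexity of achieving (3) is*

$$\Theta\left(J\left(\sqrt{\frac L{\mu_x}}+\frac{L_{xy}}\mu\right)+\sqrt{\frac L\mu}\ \sum_{j=1}^J\sqrt{n_j}\right).\tag{4}$$

*The lower bound holds even if $r$ and $h$ are known quadratics, the oracle also returns $S(z)$, and the entire Hessian of $S$ satisfies (2).*

For finite $H$ the sum in (4) is bounded uniformly in $J$. For $\nu=1$ we obtain

$$O\left(J\left(\sqrt{\frac L{\mu_x}}+\frac{L_{xy}}\mu\right)+\sqrt{\frac L\mu}\left(\frac{HD}\mu\right)^{1/5}\right).$$

For example, let $\nu=1$, $\mu_x=\mu_y=1$ and $L_{xy}=HD=\sqrt L$. The estimate of [1] is then $\tilde O(L)$ and that of [9] is $O(JL^{3/4})$. The true complexity is $\Theta(J\sqrt L+L^{3/5})$.

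The next theorem counts the four oracles of [1] separately.

**Theorem 2.** *Under the assumptions of Section 2, let $H<\infty$. Let $J_0\ge0$ be the least integer with $H(2^{-J_0}D)^\nu\le\mu/128$, and put $J_1=\min\{J,J_0\}$. One deterministic method achieves (3) with the following numbers of calls.*

| Oracle | Number of calls |
|---|---|
| $\nabla r$ | $O\big(J\sqrt{L_x/\mu_x}\big)$ |
| $\nabla h$ | $O\big(J\sqrt{L_y/\mu_y}\big)$ |
| $\nabla_xF$ | $O\big(J(1+\sqrt{L_{xx}/\mu_x}+L_{xy}/\mu)+J_1\Gamma\big)$ |
| $\nabla_yF$ | $O\big(J(1+\sqrt{L_{yy}/\mu_y}+L_{xy}/\mu)+J_1\Gamma\big)$ |

The coefficients of $J$ are those of a bilinear interaction. We do not claim that the additive term $J_1\Gamma$ is optimal.

Finally, consider problems without strong convexity. We use the restricted gap

$$\operatorname{gap}(x,y)=\max_{\|y'-y_0\|\le2D}S(x,y')-\min_{\|x'-x_0\|\le2D}S(x',y).$$

**Theorem 3.** *Consider unconstrained convex–concave problems with constants $L,L_{xy},H,\nu$ that have a saddle point within Euclidean distance $D$ of $z_0$. For $0<\varepsilon\le LD^2/16$, the deterministic complexity of achieving $\operatorname{gap}\le\varepsilon$ is*

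$$\Theta\left(\frac{L_{xy}D^2}\varepsilon+\sqrt{\frac{LD^2}\varepsilon}\left[1+\min\left\{\left(\frac{L_{xy}D^2}\varepsilon\right)^{\frac12},\left(\frac{HD^{2+\nu}}\varepsilon\right)^{\frac1{2+3\nu}}\right\}\right]\right).$$

For $\nu=1$, fixed positive finite constants and small $\varepsilon$, the term due to nonlinearity has order $\varepsilon^{-7/10}$.

## 4. Auxiliary statements and proofs of the main results

### 4.1. Upper bounds

Call a problem *normalized* if $\mu_x=\mu_y=1$. For such a problem we write $\Lambda$ and $c$ for its constants $L$ and $L_{xy}$. With its own constant $H$, we put

$$G=(\nabla_xS,-\nabla_yS),\qquad \omega(\rho)=\min\{c,H\rho^\nu\}.$$

The operator $G$ is 1-strongly monotone and $(\Lambda+c)$-Lipschitz. The function $\omega$ is nondecreasing, and $\omega(t\rho)\le t\omega(\rho)$ for $t\ge1$. Lemmas 1–3 concern normalized problems.

**Lemma 1.** *Let $\|z_0-z^*\|\le\rho$ and $\omega(\rho)\le1/128$. Given $\rho$, one can find a point within $\rho/2$ of $z^*$ with*

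$$O(\sqrt{L_x}),\quad O(\sqrt{L_y}),\quad O(1+\sqrt{L_{xx}}+c),\quad O(1+\sqrt{L_{yy}}+c)$$

*calls of $\nabla r$, $\nabla h$, $\nabla_xF$, $\nabla_yF$, respectively. These numbers are fixed in advance.*

If only $\nabla S$ is available, we split $S$ with $r=\|x\|^2/2$ and $h=\|y\|^2/2$. The cost is then $O(\sqrt\Lambda+c)$.

For $m\ge1$, let $G_m$ denote any operator $G(z)+(m-1)z+b$ with a known vector $b$. Then $G_m/m$ belongs to a normalized problem. Hence, if $\omega(\rho)\le m/128$, Lemma 1 halves a bound $\rho$ on the distance to the zero of $G_m$ in $O(W(m))$ calls, where

$$W(m)=1+\sqrt{\Lambda/m}+c/m.$$

In the next two lemmas the method does not know the initial distance.

**Lemma 2.** *Let $\delta>0$ and $\omega(\delta)\le m/128$. From a point at distance $\rho$ from the zero of $G_m$, one can find $z$ with $\|G_m(z)\|\le m\delta$ in $O(W(m)(1+\rho^2/\delta^2))$ calls.*

**Lemma 3.** *Let $\delta>0$, $n\ge1$ and $\omega(\delta n^{-3/2})\le n$. From a point at distance $\rho$ from $z^*$, one can find $z$ with $\|G(z)\|\le\delta$ in*

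$$O\big((n+\sqrt{\Lambda n}+c)(1+\rho/\delta)^{2/5}\big)$$

*calls.*

**Lemma 4.** *For the problem of Section 2, a point with $|z-z^*|\le D/2$ can be found in $O(\sqrt{L/\mu_x}+L_{xy}/\mu+\sqrt{Ln_0/\mu})$ calls of $\nabla S$.*

**Proof of the upper bound in Theorem 1.** Apply Lemma 4 with the radii $D,D/2,\dots,2^{1-J}D$, and use $n_{j-1}\le2n_j$. ∎

**Proof of Theorem 2.** Perform $J_1$ halvings by the method of [9] quoted in item 3). If $J>J_0$, pass to the variables $(\sqrt{\mu_x}x,\sqrt{\mu_y}y)$. The problem becomes normalized, with $\omega(\rho)\le H(\rho/\sqrt{\mu_x})^\nu/\mu$. The current distance bound is $\rho=\sqrt{\mu_x}2^{-J_0}D$, so $\omega(\rho)\le1/128$. Lemma 1 performs the remaining halvings. ∎

### 4.2. Lower bounds

Call a function on $\mathbb R^d\times\mathbb R^d$ a *chain* if, for every $i\ge0$, whenever $x$ and $y$ both vanish beyond coordinate $i$, both partial gradients vanish beyond coordinate $i+1$.

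**Lemma 5.** *There are an absolute constant $s>0$ and a function $w(p,q;p',q')\in C^3(\mathbb R^4)$ with bounded second and third derivatives such that:*

(a) *$w$ is convex in $(p,q)$ and concave in $(p',q')$;*

(b) *$\nabla w(0)=0$, and if $q=q'=0$ then $\partial_qw=-sp$ and $\partial_{q'}w=sp'$;*

(c) *if $p-q=2$, $0\le p'-q'\le2$ and $q,q'\ge4$, then*

$$\partial_pw=q'+O(1),\quad \partial_pw+\partial_qw=-(p'-q'),\quad \partial_{q'}w=-\partial_{p'}w=q+O(1).$$

**Lemma 6.** *There is an absolute constant $C_0\ge8$ with the following property. Let $K\ge1$ and $N\ge C_0K$ be real, let $\ell,k\ge2$ be integers, and put $\tau=(1+1/N)^{-k}$. There is a chain $U$ such that:*

(a) *$U$ is $\Omega(1/(NK))$-strongly convex in $x$ and $\Omega(K/N)$-strongly concave in $y$; its diagonal Hessian blocks have norm $O(\ell^2)$, and its mixed block has norm $O(1)$;*

(b) *$\|\nabla^2U(z)-\nabla^2U(z')\|\le C\min\{1,\tau^{-2}\|z-z'\|\}$;*

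(c) *in the norm $(\|x\|^2+K^2\|y\|^2)^{1/2}$, its saddle point has positive norm $O(N^{3/2})$, and the part beyond coordinate $(k-1)\ell$ has at least $\tau/\sqrt2$ times this norm.*

**Proof of the lower bound in Theorem 1.** Let $z_0=0$, and suppose that a deterministic method always achieves (3) within $M$ calls.

*Step 1: the resisting oracle* [3, 16]. Let $S$ be a chain in the class with $|z^*|=D$. For matrices $O_x,O_y$ with $d$ orthonormal columns in $\mathbb R^{d+M+1}$, the function

$$S(O_x^Tx,O_y^Ty)+\frac{\mu_x}2\|x-O_xO_x^Tx\|^2-\frac{\mu_y}2\|y-O_yO_y^Ty\|^2$$

is also in the class, with $r=\mu_x\|x\|^2/2$ and $h=\mu_y\|y\|^2/2$.

Regard the output as query $M+1$. Choose the $i$th columns after query $i$, orthogonal to the previous columns and to the respective parts of queries $1,\dots,i$. Choose any remaining columns orthogonal to all queries. By the chain property, the value and gradient at query $i$ depend only on the first $i$ columns, so the construction is consistent. The output is orthogonal to all columns beyond the $M$th. Therefore

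$$\text{the part of }z^*\text{ beyond coordinate }M\text{ has norm at most }2^{-J}|z^*|.\tag{5}$$

*Step 2: quadratic chains* (cf. [2, 3]). Define $\theta\in(0,1)$ by $(1+\theta)/(1-\theta)=\sqrt{L/\mu_x}$. In this step $x_0=y_0=1$ denote constants. The chain

$$\frac{\mu_x}{2(1-\theta)^2}\sum_{i=1}^d(x_i-\theta x_{i-1})^2-\frac{\mu_y}2\|y\|^2$$

is in the class and has the solution $x_i=\theta^i$, $y=0$. Scale its linear term so that $|z^*|=D$, and let $d\to\infty$. Then (5) gives $\theta^M\le2^{-J}$. Since $L\ge2\mu_x$, this means $M=\Omega(J\sqrt{L/\mu_x})$.

If $c=L_{xy}/\mu>0$, consider, in the variables $(\sqrt{\mu_x}x,\sqrt{\mu_y}y)$, the chain

$$\frac12\|x\|^2-\frac12\|y\|^2+\frac c2\sum_{i=1}^d(x_{i-1}y_i-x_iy_{i-1}).$$

Now let $\theta^{-1}-\theta=2/c$ with $\theta\in(0,1)$. At $x_i=y_i=\theta^i$ the gradient has norm $O(c\theta^d)$. By strong monotonicity, this point is within $O(c\theta^d)$ of the solution. As before, $\theta^M\le2^{-J}$. Since $\ln(1/\theta)\le1/c$, we get $M=\Omega(Jc)$. Thus

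$$M=\Omega\big(J(\sqrt{L/\mu_x}+L_{xy}/\mu)\big).\tag{6}$$

*Step 3: nonlinear chains.* If the $n_j$ vanish, we are done. Otherwise we claim that

$$M=\Omega\big(j\sqrt{Ln_j/\mu}\big),\qquad 1\le j\le J.\tag{7}$$

For a small absolute constant $c_0>0$, put

$$K=\sqrt{\mu_y/\mu_x},\quad N=c_0n_j,\quad \ell=\big\lfloor\sqrt{L/(\mu n_j)}\big\rfloor,\quad k=\lfloor jN/4\rfloor.$$

If $N<C_0K$, then $Ln_j/\mu=O(L/\mu_x)$. If $\ell<2$, then $\sqrt{Ln_j/\mu}\le2L_{xy}/\mu$. In both cases (7) follows from (6).

Otherwise Lemma 6 applies, and $\tau\ge e^{-j/4}$. Take

$$S(z)=C_1N\mu\,\vartheta^2U(z/\vartheta),$$

with $\vartheta$ chosen so that $|z^*|=D$. By Lemma 6(c), $\vartheta=\Omega(DN^{-3/2})$. Since $\mu/K=\mu_x$ and $\mu K=\mu_y$, a large absolute $C_1$ gives the required strong convexity and concavity.

The diagonal Hessian blocks of $S$ are $O(N\mu\ell^2)=O(c_0L)$, and the mixed block is $O(c_0L_{xy})$. Since $\min\{1,t\}\le t^\nu$ and $\tau^2\ge2^{-j}$, the Hölder constant of $\nabla^2S$ is

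$$O\big(N\mu(\vartheta\tau^2)^{-\nu}\big)=O\big(\mu N^{1+3\nu/2}(2^{-j}D)^{-\nu}\big)=O(c_0H).$$

So $S$ is in the class when $c_0$ is small enough. As $\tau/\sqrt2>2^{-j}\ge2^{-J}$, (5) forces $M>(k-1)\ell$. This proves (7).

*Step 4: summation.* The sequence $t_j=\sqrt{n_j}$ is nonincreasing and log-concave. Let $i\le J$ be the largest index with $t_i\ge t_1/2$. If $i<J$, then $t_{j+i}/t_j\le t_{1+i}/t_1<1/2$ for all $j\ge1$. In either case $\sum_{j=1}^Jt_j\le2it_1\le4it_i$. Now (6), together with (7) at $j=i$, gives (4). ∎

**Proof of Theorem 3.** For the upper bound put $\mu=\varepsilon/(15D^2)$. The function

$$S/\mu+\tfrac12\|x-x_0\|^2-\tfrac12\|y-y_0\|^2$$

defines a normalized problem. Its solution is within $D$ of $z_0$, by the first inequality of (A3) below. Apply Lemma 3 with $\delta=D$ and $n=\max\{1,n_0\}$. The output satisfies $\|z-z_0\|\le2D$ and $\|\nabla S(z)\|\le3\mu D$. By convexity and concavity, $\operatorname{gap}(z)\le3\mu D(2+2\sqrt2)D\le\varepsilon$.

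For the lower bound use Theorem 1 with $\mu_x=\mu_y=\mu=8\varepsilon/D^2$ and $J=1$. On that class $\operatorname{gap}(z)\ge\frac\mu2\|z-z^*\|^2$, so $\operatorname{gap}(z)\le\varepsilon$ implies (3). ∎

## 5. Conclusions

When the mixed Hessian is Hölder continuous, nonlinear coupling adds a bounded amount to the bilinear gradient complexity, and (4) gives the exact order of the total. The results concern unconstrained problems, and the lower bounds concern deterministic methods. It remains open whether the additive term of (4) can be attained together with the optimal numbers of calls of $\nabla r$ and $\nabla h$.

## Appendices

### A1. Proof of Lemma 1

Let $Z$ be the ball of radius $\rho$ around $z_0$. Consider the convex functions

$$\phi_1(z)=r(x),\quad\phi_2(z)=h(y),\quad\phi_3(z)=F(x,y_0),\quad\phi_4(z)=-F(x_0,y).$$

Their smoothness constants $\ell_1,\dots,\ell_4$ are $L_x,L_y,L_{xx},L_{yy}$, and their sum $\phi$ is 1-strongly convex. We have $G=\nabla\phi+E$, where

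$$E(z)=\big(\nabla_xF(x,y)-\nabla_xF(x,y_0),\ \nabla_yF(x_0,y)-\nabla_yF(x,y)\big).$$

There is a skew-symmetric matrix $M$ with $\|M\|\le c$ such that

$$\|E(z)-M(z-z_0)\|\le\omega(\rho)\rho\quad\text{on }Z.\tag{A1}$$

If $\omega(\rho)=c$, take $M=0$. Otherwise take $M(x,y)=(By,-B^Tx)$ with $B=\nabla^2_{xy}F(z_0)$, and integrate (2). The method does not use $M$.

**The method.** Put $\beta=1/40$, $T_0=1+\lfloor80c\rfloor$ and $T_i=1+\lfloor\sqrt{160\ell_i}\rfloor$. We use five grids on $[0,1]$: grid 0 has nodes $t_j=j/T_0$, and grid $i\ge1$ has nodes $t_j=(j/T_i)^2$. We construct a piecewise constant path $w:[0,1)\to Z$.

For a fixed grid, let $a_j=t_j-t_{j-1}$. Let $w_j$ be the mean of $w$ over $[t_{j-1},t_j)$, and $\bar w_j$ its mean over $[0,t_j)$. Set $w_{-1}=w_0=\bar w_0=z_0$. On the $j$th cell of grid $i$ define

$$P_i(t,z)=g_j+\frac\beta{a_j}(z-w_{j-1}),\qquad g_j=\begin{cases}2E(w_{j-1})-E(w_{j-2}),&i=0,\\ \nabla\phi_i(u_j),&i\ge1,\end{cases}$$

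where $u_j=(t_{j-1}\bar w_{j-1}+a_jw_{j-1})/t_j$.

Let $w(t)$ be the projection onto $Z$ of the zero of $\sum_iP_i(t,\cdot)$. Each $P_i$ depends only on completed cells of its grid, so this defines $w$ successively on the common refinement. The output is $\bar w=\int_0^1w\,dt$. Grid $i$ needs $O(T_i)$ evaluations, which gives the stated counts.

**Analysis.** The linear part of $\sum_iP_i$ is a positive multiple of the identity. The projection therefore satisfies

$$\Big\langle\sum_iP_i(t,w(t)),\,w(t)-z^*\Big\rangle\le0.$$

On a fixed grid put $\Delta_j=w_j-w_{j-1}$ and $v_j=w_j-z^*$. By Jensen's inequality on each cell,

$$\begin{aligned}I_i:=\int_0^1\langle P_i(t,w),w-z^*\rangle dt&\ge\sum_j\big(a_j\langle g_j,v_j\rangle+\beta\langle\Delta_j,v_j\rangle\big)\\&\ge\sum_ja_j\langle g_j,v_j\rangle+\frac\beta2\Big(\sum_j\|\Delta_j\|^2+\|v_{T_i}\|^2-\rho^2\Big).\end{aligned}\tag{A2}$$

Let $i\ge1$. Since $\bar w_j-u_j=(a_j/t_j)\Delta_j$, smoothness and convexity give

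$$t_j\phi_i(\bar w_j)\le t_{j-1}\phi_i(\bar w_{j-1})+a_j\phi_i(z^*)+a_j\langle g_j,v_j\rangle+\frac{\ell_ia_j^2}{2t_j}\|\Delta_j\|^2.$$

Here $\ell_ia_j^2/t_j\le4\ell_i/T_i^2\le\beta$. Summing and using (A2), we get $I_i\ge\phi_i(\bar w)-\phi_i(z^*)-\beta\rho^2/2$.

Let $i=0$. By (A1), $g_j-E(z^*)$ is within $4\omega(\rho)\rho$ of $M(v_j+\Delta_{j-1}-\Delta_j)$. Since $M$ is skew and $\Delta_0=0$,

$$\sum_j\langle M(v_j+\Delta_{j-1}-\Delta_j),v_j\rangle=\sum_j\langle M\Delta_{j-1},\Delta_j\rangle-\langle M\Delta_{T_0},v_{T_0}\rangle\ge-c\Big(\sum_j\|\Delta_j\|^2+\|v_{T_0}\|^2\Big).$$

As $c/T_0\le\beta/2$ and $\|v_j\|\le2\rho$, (A2) yields $I_0\ge\langle E(z^*),\bar w-z^*\rangle-(8\omega(\rho)+\beta/2)\rho^2$.

Finally, $\sum_iI_i\le0$ and $E(z^*)=-\nabla\phi(z^*)$. Strong convexity of $\phi$ gives

$$\tfrac12\|\bar w-z^*\|^2\le\big(8\omega(\rho)+5\beta/2\big)\rho^2\le\rho^2/8.\qquad∎$$

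### A2. Proof of Lemma 2

Let $\hat z$ be a zero of an $m$-strongly monotone operator $A$, where $m\ge0$. Let $u^+$ be the zero of $A+\sigma(\cdot-u)$, where $\sigma>0$. Then $\sigma\langle u-u^+,u^+-\hat z\rangle\ge m\|u^+-\hat z\|^2$, and hence

$$\|u^+-u\|\le\|u-\hat z\|,\qquad\|u^+-\hat z\|\le\frac\sigma{\sigma+m}\|u-\hat z\|.\tag{A3}$$

Now let $\hat z$ be the zero of $G_m$. Suppose first that we know $t\ge2$ with $\rho\le t\delta$.

*Reducing the distance.* Take $\sigma=tm$, so that $\omega(t\delta)\le\sigma/128$. Suppose $\|u-\hat z\|\le\rho'\le t\delta$. By (A3), $O(\log t)$ applications of Lemma 1 approximate $u^+$ within $\rho'/(2t+2)$. The new point is within $(1-1/(2t+2))\rho'$ of $\hat z$. Repeating this, we obtain $u_0$ within $\delta_0=\delta/10$ of $\hat z$ in $O(W(m)t\log^2t)$ calls.

*Reducing the residual.* Put $A_0=G_m$ and $A_{j+1}=A_j+3\cdot4^jm(\cdot-u_j)$, so that $A_j$ has modulus $4^jm$. Suppose $u_j$ is within $8^{-j}\delta_0$ of the zero of $A_j$. By (A3), it is within the same distance of the zero of $A_{j+1}$. Three applications of Lemma 1 give $u_{j+1}$ within $8^{-j-1}\delta_0$ of that zero.

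Stop at the first $k$ with $4^km\ge\Lambda+c$. Then $A_k$ is $2\cdot4^km$-Lipschitz, and $\|u_k-u_j\|\le\frac97 8^{-j}\delta_0$. Therefore

$$\|G_m(u_k)\|\le2\cdot4^km\,8^{-k}\delta_0+\sum_{j<k}3\cdot4^jm\cdot\tfrac97 8^{-j}\delta_0\le10m\delta_0=m\delta.$$

This phase costs $O(\sum_{j\le k}W(4^jm))=O(W(m)+k)=O(W(m))$ calls.

If $t$ is unknown, run the procedure for $t=2,4,8,\dots$ and check the residual after each run. Each run has a prescribed length $O(W(m)t^2)$, and it succeeds once $t\ge\rho/\delta$. ∎

### A3. Proof of Lemma 3

**Step 1: extrapolated proximal steps.** Fix $m\ge1$, and put

$$p_0=\max\{1,nm^{-2/5}\},\qquad p=128p_0,\qquad\lambda=pm.$$

We show that the residual of $G_m$ can be reduced from $5m\delta$ to $m\delta$ in $O(pW(\lambda))$ calls. Since $1\le n/p_0\le m^{2/5}$,

$$\omega(\delta p^{-3/2})\le\omega(\delta p_0^{-3/2})\le(n/p_0)^{3/2}n\le p_0m=\lambda/128.\tag{A4}$$

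Let $\eta=m\delta/(3\sqrt p)$ and $g_k=G_m(u_k)$, where $\|g_0\|\le5m\delta$. Given $u_k$, find $u_{k+1}$ such that

$$e_k:=g_{k+1}+\lambda(u_{k+1}-u_k)\quad\text{satisfies}\quad\|e_k\|\le\eta.$$

To do so, apply Lemma 2 to $G_m+\lambda(\cdot-u_k)$, starting at the predicted point $u_k-g_k/\lambda$. The tolerance is $\delta'=\eta/(m+\lambda)$. It lies between $\eta/(2\lambda)$ and $\delta p^{-3/2}$, so Lemma 2 applies by (A4).

Write $\Delta_k=g_{k+1}-g_k$. The point $u_{k+1}$ differs from the prediction by $(e_k-\Delta_k)/\lambda$, and it is within $\eta/\lambda$ of the exact zero. Hence the step costs

$$O\big(W(\lambda)(1+\|\Delta_k\|^2/\eta^2)\big).\tag{A5}$$

Strong monotonicity gives $\langle\Delta_k,e_k-g_{k+1}\rangle\ge p^{-1}\|e_k-g_{k+1}\|^2$. We also have

$$2\langle\Delta_k,g_{k+1}\rangle=\|g_{k+1}\|^2-\|g_k\|^2+\|\Delta_k\|^2,$$

$$2\langle\Delta_k,e_k\rangle\le\tfrac12\|\Delta_k\|^2+2\eta^2,\qquad2\|e_k-g_{k+1}\|^2\ge\|g_{k+1}\|^2-2\eta^2.$$

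Together these yield

$$(1+1/p)\|g_{k+1}\|^2+\tfrac12\|\Delta_k\|^2\le\|g_k\|^2+4\eta^2.\tag{A6}$$

If $\|g_{k+1}\|>m\delta$, then $\|g_{k+1}\|^2/p>9\eta^2$, so $\|g_{k+1}\|^2\le\|g_k\|^2-5\eta^2$. Since $\|g_0\|^2\le225p\eta^2$, the target is reached within $45p+1$ steps. Summing (A6) gives $\sum_k\|\Delta_k\|^2=O(p\eta^2)$. By (A5), the total cost is

$$O(pW(\lambda))=O\big(1+nm^{-2/5}+\sqrt{\Lambda n/m}+c/m\big).\tag{A7}$$

**Step 2: the case $\rho\le2\delta$.** Let $z_0$ be the starting point, and take $G_m=G+(m-1)(\cdot-z_0)$. Let $m$ run down through the powers of two, from the least one that is at least $\Lambda+c$ to $1$. Initially $\|G_m(z_0)\|\le2m\delta$.

If $\|G_{2m}(u)\|\le2m\delta$, then (A3) gives $\|u-z_0\|\le3\delta$, and so $\|G_m(u)\|\le5m\delta$. Step 1 therefore applies at every stage. Summing (A7) and using $\log(\Lambda+c)=O(\sqrt\Lambda+c)$, we obtain the cost $O(V)$, where $V=n+\sqrt{\Lambda n}+c$.

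**Step 3: arbitrary $\rho$.** For $t\ge1$, the pair $(t\delta,t^{2/5}n)$ also satisfies the hypothesis, because $\omega(t^{2/5}\delta n^{-3/2})\le t^{2/5}n$. Its value of $V$ is at most $t^{2/5}V$.

If $\rho\le2^{i+1}\delta$, run Step 2 with $t=2^i,2^{i-1},\dots,1$. This is legitimate because the residual bounds the distance to $z^*$. The cost is at most $CV2^{2i/5}$. Since $\rho$ is unknown, try $i=0,1,\dots$ from the original point, and abandon each trial when it exceeds this budget. A completed trial has a verified residual. The budgets up to the first valid $i$ sum to $O(V(1+\rho/\delta)^{2/5})$. ∎

### A4. Proof of Lemma 4

Pass to the variables $(\sqrt{\mu_x}x,\sqrt{\mu_y}y)$, again denoted by $(x,y)$. Then $\|z_0-z^*\|\le R:=\sqrt{\mu_x}D$. Put

$$N=\max\{1,n_0\},\quad K=\min\{N,\sqrt{\mu_y/\mu_x}\},\quad T=\lceil8K\rceil,$$

$$a_k=\frac k{2K^2},\quad A_k=\sum_{i\le k}a_i=\frac{k(k+1)}{4K^2},\quad\delta^2=\frac{R^2}{5TA_T}.$$

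Then $K^2a_k^2\le A_k$, $A_T\ge16$, and $\Omega(R^2/K)\le\delta^2\le R^2/K$.

Start with $w_0=x_0$. For $k=1,\dots,T$, set $v_k=(A_{k-1}x_{k-1}+a_kw_{k-1})/A_k$. Find $z_k=(x_k,y_k)$ such that $g_k=\nabla_xS(z_k)$ satisfies

$$K^{-2}\|g_k+K^2(x_k-v_k)\|^2+\|\nabla_yS(z_k)\|^2\le\delta^2.\tag{A8}$$

Then set $w_k=w_{k-1}-a_kg_k$.

**Convergence.** Write $\Delta_k=S(z_k)-S(z^*)$. By strong concavity and (A8), for $k\ge1$ and all $y$,

$$S(x_k,y)\le S(z_k)+\delta^2-\tfrac14\|y-y_k\|^2.\tag{A9}$$

Convexity in $x$ gives

$$A_kS(z_k)\le A_{k-1}S(x_{k-1},y_k)+a_kS(x^*,y_k)+A_k\langle g_k,x_k-v_k\rangle+a_k\langle g_k,w_{k-1}-x^*\rangle.$$

By the update of $w_k$, the bound $K^2a_k^2\le A_k$ and (A8), the last two terms sum to at most

$$\tfrac12\|w_{k-1}-x^*\|^2-\tfrac12\|w_k-x^*\|^2+\tfrac12A_k\big(\delta^2-K^2\|x_k-v_k\|^2\big).$$

Bound $S(x_{k-1},y_k)$ by (A9), noting that $A_0=0$. Use also $S(x^*,y_k)\le S(z^*)-\frac12\|y_k-y^*\|^2$. Summation gives $A_T\Delta_T+\Sigma\le R^2/2+\frac32TA_T\delta^2$, where

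$$\Sigma=\sum_{k=1}^T\Big(\frac{A_kK^2}2\|x_k-v_k\|^2+\frac{A_{k-1}}4\|y_k-y_{k-1}\|^2+\frac{a_k}2\|y_k-y^*\|^2\Big).$$

Strong convexity and (A9) at $y=y^*$ give $\Delta_T\ge\frac14\|z_T-z^*\|^2-\delta^2$. Hence

$$\tfrac14A_T\|z_T-z^*\|^2+\Sigma\le R^2.\tag{A10}$$

In particular, $\|z_T-z^*\|\le R/2$.

**Cost.** In the variables $(Kx,y)$, the function $S+\frac{K^2}2\|x-v_k\|^2$ defines a normalized problem, and (A8) says that its residual is at most $\delta$. Since $K^2\le\mu_y/\mu_x$, we may take

$$\Lambda=\frac{2L}{\mu_xK^2},\qquad c=\frac{L_{xy}}{\mu K},\qquad\omega(\rho)=\frac1{\mu K}\min\Big\{L_{xy},\,H\Big(\frac\rho{K\sqrt{\mu_x}}\Big)^\nu\Big\}.$$

Put $n=N/K\ge1$. Then $\delta n^{-3/2}\le KRN^{-3/2}$. Since $N\ge n_0$,

$$\omega(\delta n^{-3/2})\le(\mu K)^{-1}\min\{L_{xy},H(DN^{-3/2})^\nu\}\le n.$$

Apply Lemma 3, starting from $(v_k,y_{k-1})$. The initial distance is at most $\rho_k+\delta$, where

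$$\rho_k^2=K^2\|x_k-v_k\|^2+\|y_k-y_{k-1}\|^2.$$

For $k\ge2$ we have $A_k\le3A_{k-1}$. Also $A_1\|y_1-y_0\|^2\le2a_1\|y_1-y^*\|^2+R^2$. So (A10) implies $\sum_kA_k\rho_k^2=O(R^2)$. With $t_k=\rho_k/\delta$, this reads $\sum_k(k/K)^2t_k^2=O(K)$. The weighted arithmetic–geometric mean inequality gives

$$t_k^{2/5}\le(k/K)^2t_k^2+(K/k)^{1/2},$$

so $\sum_k(2+t_k)^{2/5}=O(K)$. The total cost is

$$O\big(K(n+\sqrt{\Lambda n}+c)\big)=O\Big(N+\sqrt{\frac{LN}{\mu_xK}}+\frac{L_{xy}}\mu\Big).$$

It remains to note that $N\le1+n_0\le1+L_{xy}/\mu$ and $LN/(\mu_xK)=\max\{L/\mu_x,LN/\mu\}$. ∎

### A5. Proof of Lemma 5

We work in the coordinates $(q,d,q',d')$, where $d=p-q$ and $d'=p'-q'$. Subscripts $q,d,q',d'$ denote derivatives in these coordinates, and $\nabla$ is the gradient in $(d,d')$. The derivatives in the statement are $\partial_pw=w_d$ and $\partial_qw=w_q-w_d$, and likewise for the primed variables.

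**Two nonnegative functions.** Put

$$\varrho=\sqrt{1+d^2+d'^2},\quad\beta=8(d-d')(\varrho-1),\quad\alpha=\beta_d,\quad\alpha'=2-2d-\beta_{d'}.$$

Since $\varrho^2-\varrho\ge(d^2+d'^2)/2$,

$$\beta_d=\frac{8(\varrho^2-\varrho+d^2-dd')}\varrho\ge\frac{2(d^2+d'^2)}\varrho\ge2(\varrho-1).$$

By symmetry $-\beta_{d'}\ge2(\varrho-1)$. Hence $\alpha\ge0$ and $\alpha'\ge2(\varrho-d)\ge0$.

Let $a$ be either $\alpha$ or $\alpha'$. For $0\le i\le3$, the derivatives of order $i$ of $a$ and $\varrho$ are $O(\varrho^{1-i})$. Take the step $-t\varrho\nabla a$, with an absolute $t>0$ so small that its length is at most $\varrho/2$. Taylor's formula gives $0\le a-(t-Ct^2)\varrho\|\nabla a\|^2$. For small $t$ this implies

$$\|\nabla a\|^2\le Ca/\varrho.\tag{A11}$$

**A monotone transition.** Fix $\chi,\zeta\in C^2(\mathbb R)$ such that

- $\chi(u)=\max\{1-u,0\}^3$ for $u\ge-1$, and $\chi(u)=0$ for $u\le-2$;
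- $\zeta(u)=\min\{u,0\}^3$ for $u\ge-1$, $\zeta(u)=2u$ for $u\le-2$, and $\zeta'>0$ on $[-2,-1]$.

For a large absolute constant $M$, define

$$\psi^a(q,d,d')=M\varrho\,\zeta(q/\varrho)-a\,\chi(q/\varrho),\qquad\Psi^a(q,d,d')=\int_0^q\psi^a(t,d,d')\,dt.$$

With $u=q/\varrho$,

$$\psi^a_q=M\zeta'-\frac a\varrho\chi',\qquad\nabla\psi^a=M(\zeta-u\zeta')\nabla\varrho-\chi\nabla a+\frac a\varrho u\chi'\nabla\varrho.$$

We claim that

$$\psi^a_q\ge0,\qquad\|\nabla\psi^a\|^2\le C\psi^a_q.\tag{A12}$$

For $u\ge1$ both derivatives vanish. For $u\le-1$, a large $M$ ensures $\psi^a_q\ge1$, and $\nabla\psi^a$ is bounded. For $|u|\le1$ we have $\zeta^2+\zeta'^2\le C\zeta'$ and $\chi^2+\chi'^2\le-C\chi'$, so (A12) follows from (A11) and $a/\varrho\le C$.

For $q\ge\varrho$ we have $\Psi^a=-a\varrho/4$. For $q\le-2\varrho$ we have $\Psi^a=Mq^2+c_1\varrho^2+c_2a\varrho$ with constants $c_1,c_2$. In between, the derivatives of $\Psi^a$ of order $i\le3$ are $O(\varrho^{2-i})$. Thus $\Psi^a\in C^3$ has bounded second and third derivatives.

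**The link.** Define $w=e+\frac s2(d^2-d'^2)$, where

$$e=-dd'-\beta-qd'+q'(d-2)+\Psi^\alpha(q,d,d')-\Psi^{\alpha'}(q',d,d').$$

Its second and third derivatives are bounded.

(a) The Hessian of $w$ in $(q,d)$ has entries $\psi^\alpha_q$, $\psi^\alpha_d$ and $s+e_{dd}$. By (A12), it is positive semidefinite for a large absolute $s$. The same argument with $\alpha'$ applies to $-w$ in $(q',d')$.

(b) Since $\Psi^a(0,\cdot)=0$ and $\psi^a(0,\cdot)=-a$, at $q=q'=0$ we have

$$e_q=-d'-\alpha=e_d,\qquad e_{q'}=d-2+\alpha'=-d-\beta_{d'}=e_{d'}.$$

So only the quadratic term contributes to $\partial_qw$ and $\partial_{q'}w$. All four derivatives vanish at the origin, because $\nabla\beta(0)=0$.

(c) Here $\varrho\le3$. Near the given point, $w=-qd'+q'(d-2)+\gamma(d,d')$ for a fixed smooth function $\gamma$. Differentiation gives the claim. ∎

### A6. Proof of Lemma 6

**Step 1: links with a prescribed solution.** Put $T=2k-1$ and $\tau_i=(1+1/N)^{-i}$. We use scalar variables $X_i,Y_i$ for $0\le i\le T$, with target values

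$$X_i^*=2N\tau_i,\qquad Y_i^*=X_i^*/K.$$

For every $i\ge1$,

$$(X_{i-1}^*,X_i^*;Y_{i-1}^*,Y_i^*)/\tau_i=\big(2N+2,\,2N;\,(2N+2)/K,\,2N/K\big).$$

Let $u=\partial_pw$ and $u'=\partial_{q'}w$ at this point. For large $C_0$, Lemma 5(c) gives $0\le u\le3N/K$ and $N\le u'\le3N$. Define

$$V_0=\sum_{i=1}^T\tau_i^2\,w\big((X_{i-1},X_i;Y_{i-1},Y_i)/\tau_i\big)-\frac{u'}{2N+2}X_TY_T.$$

At the target point, Lemma 5(c) yields

$$\partial_{X_i}V_0=-\tau_i\Big(\frac2K+\frac u{N+1}\Big)\ \ (1\le i<T),\qquad\partial_{X_T}V_0=-\tau_T\Big(\frac2K+u+\frac{Nu'}{(N+1)K}\Big),$$

$$\partial_{Y_i}V_0=\frac{\tau_iu'}{N+1}\ \ (1\le i\le T).$$

For $i\ge1$ put $a_i=-\partial_{X_i}V_0/X_i^*$ and $b_i=\partial_{Y_i}V_0/Y_i^*$, with the derivatives just computed. Put $a_0=b_0=1$. Then

$$\frac1{NK}\le a_i\le4,\qquad\frac K{4N}\le b_i\le2.$$

Let

$$V=V_0+\frac12\sum_{i=0}^T(a_iX_i^2-b_iY_i^2)+\lambda X_0+\lambda'Y_0,$$

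where $\lambda,\lambda'$ make the derivatives in $X_0,Y_0$ vanish at the target. Then $(X^*,Y^*)$ is the saddle point of $V$.

**Step 2: a tridiagonal matrix with a large corner entry in its inverse.** Let $\pi_1=\pi_\ell=1$, and $\pi_i=1/\ell$ for $1<i<\ell$. Define a symmetric tridiagonal matrix $A$ by

$$\xi^TA\xi=\|\xi\|^2+\ell\sum_{i<\ell}\big(\xi_{i+1}/\sqrt{\pi_{i+1}}-\xi_i/\sqrt{\pi_i}\big)^2,\qquad\xi\in\mathbb R^\ell.$$

Then $I\preceq A\preceq(1+4\ell^2)I$. Let $f_i=(A^{-1}e_1)_i/\sqrt{\pi_i}$. Multiplying the equations $A\xi=e_1$ by $\sqrt{\pi_i}$ and summing gives

$$\sum_j\pi_jf_j=1,\qquad\ell(f_i-f_{i+1})=\sum_{j>i}\pi_jf_j.$$

By backward induction, all $f_i$ have the sign of $f_\ell$. They are therefore positive and decreasing, and $f_i\le(1+2/\ell)f_{i+1}$. Since $\sum_j\pi_j\le3$, we have $f_1\ge1/3$. Hence $(A^{-1})_{1\ell}=f_\ell\ge1/(3e^2)$.

Put $\sigma=s/(A^{-1})_{1\ell}=O(1)$, and define

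$$\xi(p,q)=A^{-1}(pe_1+\sigma qe_\ell),\qquad Q(p,q,\xi)=\tfrac12\big(\xi-\xi(p,q)\big)^TA\big(\xi-\xi(p,q)\big).$$

Then

$$\nabla_\xi Q=A\xi-pe_1-\sigma qe_\ell,\qquad\partial_qQ=sp-\sigma\xi_\ell+\sigma^2(A^{-1})_{\ell\ell}\,q.\tag{A13}$$

**Step 3: the chain.** With $\xi^i,\eta^i\in\mathbb R^\ell$, order the coordinates as

$$x=(X_0,\xi^1,X_1,\dots,\xi^T,X_T),\qquad y=(Y_0,\eta^1,Y_1,\dots,\eta^T,Y_T),$$

and set

$$U(x,y)=V(X,Y)+\sum_{i=1}^T\big[Q(X_{i-1},X_i,\xi^i)-Q(Y_{i-1},Y_i,\eta^i)\big].$$

Suppose that $x$ and $y$ vanish beyond coordinate $t$, and consider a position beyond $t+1$. If it belongs to $\xi^i$ or $\eta^i$, the derivative vanishes by (A13), since $A$ is tridiagonal.

Otherwise it is the position of $X_i$ and $Y_i$ for some $i\ge1$. Then $X_i=Y_i=\xi^i_\ell=\eta^i_\ell=0$, and all later coordinates vanish. By Lemma 5(b), $\partial_{X_i}V=-sX_{i-1}$ and $\partial_{Y_i}V=sY_{i-1}$. By (A13), the $Q$-terms cancel these two derivatives exactly. So $U$ is a chain.

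(a) The second derivative of $U$ in a direction $(X,\xi)$ is at least

$$\frac{\|X\|^2}{NK}+\sum_i\|\xi^i-\xi(X_{i-1},X_i)\|^2.$$

The linear map $\xi(\cdot,\cdot)$ has norm $O(1)$, so this is $\Omega\big((\|X\|^2+\|\xi\|^2)/(NK)\big)$. The argument for $y$ is the same, with $K/(4N)$ in place of $1/(NK)$. Each variable enters at most two links, so $\|\nabla^2V\|=O(1)$. The $Q$-terms contribute $O(\ell^2)$, and only to the diagonal blocks.

(b) Only the links have nonconstant Hessians. The Hessian of each link is $O(1)$ and $O(1/\tau_T)$-Lipschitz, and $\tau_T\ge\tau^2$. Links of the same parity involve disjoint variables, so the same bounds hold for their sum.

(c) The saddle point of $U$ consists of $X^*$, $Y^*$, $\xi^i=\xi(X_{i-1}^*,X_i^*)$ and $\eta^i=\xi^i/K$. Its $i$th block $(\xi^i,X_i;\eta^i,Y_i)$ is $\tau_i$ times a fixed nonzero vector. That vector has weighted norm $b=O(N)$, and the pair $(X_0^*,Y_0^*)$ has weighted norm at most $b$.

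Put $\Sigma=\sum_{i=0}^{k-1}\tau_i^2\le N+1$. The squared norm of the saddle point is at most $(1+\tau^2)\Sigma b^2=O(N^3)$. The blocks $k,\dots,2k-1$ lie beyond coordinate $(k-1)\ell$ and have squared norm $\tau^2\Sigma b^2$. The ratio of the squared norms is at least $\tau^2/2$. ∎
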